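\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs,xspace,tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\NS}{\operatorname{NS}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\hg}{\widehat{\nabla\Phi}}
\newcommand{\Blow}{B_{\mathrm{low}}}
\newcommand{\alg}{\textsf{BiMuon}\xspace}

\title{One Tracking Lemma Suffices:\\ A Short Convergence Proof for \textsf{BiMuon}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg method of Qin, Zhang, Liang and Liu solves stochastic bilevel problems by moving the upper-level (UL) matrix along an orthogonalized hypergradient momentum, while stochastic gradient descent follows the lower-level (LL) solution.
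Their main theorem bounds the expected nuclear norm of the hypergradient by $O(T^{-1/4})$ for both exact-polar and finite Newton--Schulz (NS) updates.
We give a short, self-contained proof.
The LL iterate and the momentum are the same kind of process, a noisy contraction toward a slowly moving target, so one lemma controls both.
A second lemma reads the smoothness and bias constants off one algebraic identity.
These two lemmas take the place of nine auxiliary statements.
The assumptions and the parameter schedule are unchanged, and the explicit constant is smaller.
\end{abstract}

\section{Introduction}

\textbf{1) Background and Motivation.}
In stochastic bilevel optimization (BLO), the UL loss is evaluated at the solution of an LL problem, and both levels are accessed through samples.
For matrix-valued UL variables, \citet{qin} proposed \alg, which feeds a Neumann-series hypergradient estimate to the Muon update of \citet{jordan}.
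Their Theorem~1 shows that the single-level rate $O(T^{-1/4})$ survives, with constant batch sizes and any fixed number of LL steps per iteration.

Their proof, the only one we know of, passes through eight lemmas and a proposition.
It analyzes the LL error and the momentum error by two different recursions, and it runs the descent argument once for each variant of the algorithm.
This suggests the following question.

\begin{tcolorbox}[left=2pt,right=2pt,top=2pt,bottom=2pt]
\textbf{(Q): Can one elementary estimate control both stochastic recursions in \alg, with no loss in the theorem or its constant?}
\end{tcolorbox}

\noindent\textbf{2) Technical Challenges and Major Contributions.}
The errors in \alg appear to form a cycle.
The LL error biases the momentum, the momentum moves the UL variable, and that move shifts the LL solution.
However, an orthogonalized step has bounded length whatever the momentum is.
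If this is used at the outset, all that remains is to follow two targets of known speed.
Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We control both recursions by \emph{one tracking lemma} (Lemma~\ref{lem:track}). Its proof counts the motion of the target as bias and applies the convexity of $x\mapsto x^2$. There are no weights to tune and no cases, and the number of LL steps drops out.
\item We derive the smoothness of the UL objective, the bias from an inexact LL solution, and the Neumann truncation error from \emph{one identity} (Lemma~\ref{lem:hyper}). No two inverse Hessians are ever compared.
\item We obtain both cases of the theorem of \citet{qin} from \emph{one descent computation}, with a smaller constant (Theorem~\ref{thm:main}). As a by-product, their hypothesis on the NS error can be dropped at logarithmic NS depth (Corollary~\ref{cor:ns}).
\end{itemize}

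\section{Related Work}

We keep the outline of \citet{qin}: bound the LL error, then the momentum error, then descend.
Our individual tools also have precedents, listed below.
The contribution is the reduction of this theorem to two short lemmas, and no result of the cited papers is used in the proofs.

\textbf{1) Stochastic Tracking and Bilevel Optimization.}
The closest precedent for Lemma~\ref{lem:track} is the initial-error, noise and drift bound of \citet[Theorem~3]{cutler} for stochastic gradient descent (SGD) on a drifting objective.
Reading a moving average as stochastic approximation is classical, and mean-square recursions for it, including the convexity step, appear in compositional optimization \citep{wang,grw}.
\citet{gong} observed that normalized UL steps turn the LL iteration into SGD under drift; they analyze a different algorithm and bound its momentum separately.
The hypergradient formula, its smoothness and the Neumann estimator are standard \citep{gw,ji}.
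Our identity is in the spirit of the residual bounds of \citet{ehrhardt} and the Lagrangian bound of \citet[Theorem~2]{gu}.

\textbf{2) Muon and Normalized Momentum.}
The descent step is that of \citet{cutkosky}, in the spectral-norm form used by \citet{kim}, whose NS map and error condition \alg adopts.
\citet{shulgin} and \citet{peng} also treat exact and inexact orthogonalization together.
In the single-level setting, \citet{li} show that the loss from finite NS decays geometrically with the depth, so that logarithmic depth suffices.
Corollary~\ref{cor:ns} carries this idea over to \alg.

\section{Problem Statement and Preliminaries}

The UL variable is $X\in\mathbb R^{m\times n}$, the LL variable $Y$ is a matrix of any fixed size, and $r=\min\{m,n\}$.
With $f(X,Y)=\E_\xi F(X,Y;\xi)$ and $g(X,Y)=\E_\zeta G(X,Y;\zeta)$, the problem is
\[
\min_X\ \Phi(X):=f(X,Y^\star(X)),\qquad Y^\star(X):=\operatorname*{arg\,min}_Y g(X,Y).
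\]
We write $\|\cdot\|$ for the Frobenius norm of a matrix or a pair of matrices, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm.
For $m\times n$ matrices,
\[
|\langle M,O\rangle|\le\|M\|_*\|O\|_{\op},\qquad \|M\|_*\le\sqrt r\,\|M\|,\qquad \|O\|\le\sqrt r\,\|O\|_{\op}.
\]
The operator $\nabla^2_{XY}g$ is the adjoint of the Jacobian of $\nabla_Yg$ with respect to $X$.
A derivative evaluated on a mini-batch is the average over that batch.
When an update is under discussion, $\E'$ denotes expectation conditional on all samples drawn before that update.
The index $R$ is uniform on $\{0,\ldots,T-1\}$ and independent of everything else.

\section{The \textsf{BiMuon} Algorithm}

\subsection{Orthogonalization}

If $M=U_1\Sigma U_2^\top$ is a compact singular value decomposition, then $\polar(M)=U_1U_2^\top$, and $\polar(0)=0$.
For a degree $d\ge1$ and a depth $q\ge0$, the matrix $\NS(M,q)$ is obtained from $M/\max\{1,\|M\|\}$ by $q$ applications of
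\[
O\mapsto p(OO^\top)O,\qquad p(x)=\sum_{j=0}^d\binom{2j}{j}4^{-j}(1-x)^j .
\]
Here $p$ is a partial sum of the binomial series of $x^{-1/2}$ on $(0,1]$.

\subsection{The Iteration}

Fix $X_0$, $Y_0$, an integer $D\ge1$ and positive batch sizes, and put $M_{-1}=0$.
Each iteration $k=0,\ldots,T-1$ has two parts.

\textbf{1) LL Tracking.}
From $Y_k^0=Y_{k-1}^D$, or $Y_0^0=Y_0$, take $D$ steps on batches of size $\Blow$:
\[
Y_k^{t+1}=Y_k^t-\alpha\nabla_YG(X_k,Y_k^t;\mathcal S_{k,t}),\qquad t=0,\ldots,D-1.
\]

\textbf{2) UL Update.}
Draw batches $\mathcal D_F,\mathcal D_G,\mathcal B_1,\ldots,\mathcal B_Q$.
With all derivatives taken at $(X_k,Y_k^D)$, set
\begin{gather*}
u_Q=\nabla_YF(\mathcal D_F),\qquad u_{i-1}=\bigl(I-\eta\nabla^2_{YY}G(\mathcal B_i)\bigr)u_i\quad(i=Q,\ldots,1),\\
\hg_k=\nabla_XF(\mathcal D_F)-\nabla^2_{XY}G(\mathcal D_G)\Bigl[\eta\sum_{i=0}^Qu_i\Bigr],\\
M_k=\theta M_{k-1}+(1-\theta)\hg_k,\qquad X_{k+1}=X_k-\beta O_k .
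\end{gather*}
Exact-Polar \alg uses $O_k=\polar(M_k)$, and Finite-NS \alg uses $O_k=\NS(M_k,q)$.

\section{Finite-Time Convergence Rate Analysis}

\subsection{Assumptions}

The assumptions are those of \citet{qin}.

\begin{assumption}[LL Strong Convexity]\label{ass:convex}
For some $\mu>0$, the functions $g$ and, almost surely, $G$ are $\mu$-strongly convex in $Y$.
Also $\Phi_{\inf}:=\inf\Phi>-\infty$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:smooth}
Almost surely, $F$ is $C^1$ and $G$ is $C^2$, and the maps $F$, $\nabla F$, $\nabla G$, $\nabla^2_{XY}G$, $\nabla^2_{YY}G$ are Lipschitz in $(X,Y)$ with constants $C_f$, $L$, $L$, $\tau$, $\rho$, respectively (the last two in operator norm).
The functions $f$ and $g$ have the same properties.
\end{assumption}

\begin{assumption}[Sampling]\label{ass:noise}
Sampled derivatives are unbiased.
Each batch consists of i.i.d.\ samples independent of the past and of the other batches, and $\E_\zeta\|\nabla_YG-\nabla_Yg\|^2\le\sigma^2$ at every point.
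\end{assumption}

Consequently $\|\nabla F\|\le C_f$, $\|\nabla^2_{XY}G\|_{\op}\le L$ and $\mu I\preceq\nabla^2_{YY}G\preceq LI$, and likewise for batch averages and for $f,g$.
Put
\[
\kappa=\frac L\mu\ge1,\qquad K=(1+\kappa)C_f,\qquad
\ell=L+\frac{\tau C_f}\mu+\kappa\Bigl(L+\frac{\rho C_f}\mu\Bigr),\qquad L_\Phi=(1+\kappa)\ell .
\]
This $L_\Phi$ is the constant of the same name in \citet{qin}.

\subsection{Convergence Results}

The first lemma does not refer to the bilevel problem.
It will be applied to the LL iterate and then to the momentum.

\begin{lemma}[Tracking a Moving Target]\label{lem:track}
Fix $\gamma\in(0,1]$, $s,\nu\ge0$ and an integer $N\ge1$.
A random matrix starts at $W_{-1}$, is updated $N$ times in each round $k=0,\ldots,T-1$, and ends round $k$ at $W_k$.
Round $k$ has a target $W_k^\star$ and a square-integrable bias level $b_k\ge0$, both determined before its first update.
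Suppose that $W_{-1}$ and $W_0^\star$ are deterministic, that $\|W_k^\star-W_{k-1}^\star\|\le\nu$ for $k\ge1$, and that every update $W\to W^+$ in round $k$ satisfies
\begin{equation}\label{eq:hyp}
\|\E'W^+-W_k^\star\|\le(1-\gamma)\|W-W_k^\star\|+\gamma b_k,\qquad
\E'\|W^+-\E'W^+\|^2\le\gamma^2s^2 .
\end{equation}
Then
\[
\E\|W_R-W_R^\star\|^2\le\frac{\|W_{-1}-W_0^\star\|^2}{\gamma T}+\gamma s^2+\E\Bigl(b_R+\frac\nu\gamma\Bigr)^2 .
\]
\end{lemma}

The second lemma supplies the speeds of the two targets, and the noise and bias of the estimator.

\begin{lemma}[Hypergradient Bounds]\label{lem:hyper}
Let Assumptions~\ref{ass:convex}--\ref{ass:noise} hold and let $0<\eta\le1/L$.
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item $Y^\star$ is $\kappa$-Lipschitz, $\nabla\Phi$ is $L_\Phi$-Lipschitz, and $\|\nabla\Phi\|\le K$.
\item $\|\hg_k\|\le K$ and $\|\E'\hg_k-\nabla\Phi(X_k)\|\le\ell\|Y_k^D-Y^\star(X_k)\|+\kappa C_f(1-\eta\mu)^{Q+1}$.
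\end{enumerate}
\end{lemma}

\begin{theorem}[Exact-Polar and Finite-NS \alg]\label{thm:main}
Let Assumptions~\ref{ass:convex}--\ref{ass:noise} hold, let $\beta_0>0$, and let $T\ge2$ be an integer. Choose
\[
\alpha=\frac1{L\sqrt T},\quad \eta=\frac1{2L},\quad \theta=1-\frac1{\sqrt T},\quad \beta=\frac{\beta_0}{T^{3/4}},\quad
Q=\max\Bigl\{1,\Bigl\lceil\frac{\log T}{4|\log(1-\eta\mu)|}\Bigr\rceil\Bigr\},
\]
and define the following constants, none of which depends on $T$:
\begin{align*}
S_Y&=\kappa\|Y_0-Y^\star(X_0)\|^2+\frac{\sigma^2}{L\mu\Blow}+\kappa^4r\beta_0^2,\\
S_M&=2K^2+3\bigl(\ell^2S_Y+\kappa^2C_f^2+L_\Phi^2r\beta_0^2\bigr),\\
C&=\frac{\Phi(X_0)-\Phi_{\inf}}{\beta_0}+\frac{L_\Phi r\beta_0}2+2\sqrt{rS_M}.
\end{align*}
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item Exact-Polar \alg satisfies $\E\|\nabla\Phi(X_R)\|_*\le CT^{-1/4}$.
\item Finite-NS \alg of any depth $q\ge0$ satisfies $\E\|\nabla\Phi(X_R)\|_*\le\frac{C}{1-\varepsilon_q}T^{-1/4}$, provided that, for a deterministic $\varepsilon_q\in[0,1)$, almost surely
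\begin{equation}\label{eq:eps}
\|\NS(M_k,q)-\polar(M_k)\|_{\op}\le\varepsilon_q\qquad(0\le k<T).
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the whole proof, including both lemmas.
An iteration uses $O(\log T)$ sampled derivatives.
Thus $O(\epsilon^{-4})$ iterations and $\widetilde O(\epsilon^{-4})$ derivatives give accuracy $\epsilon$, with $\varepsilon_q$ held fixed in case (ii).
The next statement is a by-product, proved in Appendix~\ref{app:ns}.

\begin{corollary}[Logarithmic NS Depth]\label{cor:ns}
Under the assumptions and schedule of Theorem~\ref{thm:main}, but without~\eqref{eq:eps}, Finite-NS \alg with $q\ge\log T/(4\log\frac32)$ satisfies
$\E\|\nabla\Phi(X_R)\|_*\le(C+r\max\{1,K\})\,T^{-1/4}$.
\end{corollary}

\begin{remark}[The Original Constant]
In our notation, the constant $C_{\mathrm{pol}}$ of \citet{qin} is $C$ with $S_M$ replaced by
\[
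5K^2+12L_\Phi^2\Bigl(S_Y+\frac{\sigma^2}{L\mu\Blow}\Bigr)+12\kappa^2C_f^2+6L_\Phi^2r\beta_0^2 .
\]
Since $\ell\le L_\Phi$, this is at least $2S_M$, term by term.
Hence $C<C_{\mathrm{pol}}$, and Theorem~\ref{thm:main} implies both parts of their Theorem~1 as stated.
\end{remark}

\begin{remark}[What Has Been Removed]
The table lists the steps of the original proof that are no longer needed.
\begin{center}\small
\begin{tabular}{p{.18\linewidth}p{.49\linewidth}p{.21\linewidth}}
\toprule
\citet{qin} & Steps removed & Replacement\\
\midrule
Lemmas 1, 5, 6, 7 & A separate momentum analysis; two weighted Young inequalities; a case split at $\alpha\mu=1$; $D$-dependent geometric sums; running sums of UL displacements & Lemma~\ref{lem:track}, used twice\\[3pt]
Lemmas 3, 4 and Proposition 1 & Perturbation of the inverse Hessian; a three-factor expansion; a separate bound for the inverse-Hessian estimate & Identity~\eqref{eq:id}\\[3pt]
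Lemmas 8, 9 & A second descent argument and final summation & Condition~\eqref{eq:dir}\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\section{Conclusion}

Because \alg takes UL steps of bounded length, the LL solution and the hypergradient move by $O(T^{-3/4})$ per iteration.
The LL iterate and the momentum contract toward them at a rate of order $T^{-1/2}$.
One lemma then shows that each has root-mean-square error $O(T^{-1/4})$, and one descent inequality turns this into the convergence theorem of \citet{qin}.

\begin{thebibliography}{99}\small
\bibitem[Cutkosky and Mehta(2020)]{cutkosky}
A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem[Cutler et~al.(2023)]{cutler}
J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui. Stochastic optimization under distributional drift. \emph{JMLR}, 2023. arXiv:2108.07356.
\bibitem[Ehrhardt and Roberts(2023)]{ehrhardt}
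M.~J. Ehrhardt and L.~Roberts. Analyzing inexact hypergradients for bilevel learning. arXiv:2301.04764, 2023.
\bibitem[Ghadimi and Wang(2018)]{gw}
S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem[Ghadimi et~al.(2020)]{grw}
S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang. A single timescale stochastic approximation method for nested stochastic optimization. \emph{SIAM Journal on Optimization}, 2020.
\bibitem[Gong et~al.(2024)]{gong}
X.~Gong, J.~Hao, and M.~Liu. A nearly optimal single loop algorithm for stochastic bilevel optimization under unbounded smoothness. \emph{ICML}, 2024. arXiv:2412.20017.
\bibitem[Gu et~al.(2026)]{gu}
Z.~Gu, Q.~Wu, and J.~Yang. SGHA: A single-loop fully first-order algorithm for nonconvex-strongly-convex bilevel optimization. arXiv:2608.23211, 2026.
\bibitem[Ji et~al.(2021)]{ji}
K.~Ji, J.~Yang, and Y.~Liang. Bilevel optimization: Convergence analysis and enhanced design. \emph{ICML}, 2021.
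\bibitem[Jordan et~al.(2024)]{jordan}
K.~Jordan et~al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[Kim and Oh(2026)]{kim}
G.~Y. Kim and M.-h. Oh. Convergence of Muon with Newton--Schulz. arXiv:2601.19156, 2026.
\bibitem[Li and Tsuchiya(2026)]{li}
M.~Li and T.~Tsuchiya. Muon with finite Newton--Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.
\bibitem[Peng et~al.(2026)]{peng}
H.~Peng, H.~Wang, and Y.~Yu. Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.
\bibitem[Qin et~al.(2026)]{qin}
Z.~Qin, Z.~Zhang, Y.~Liang, and J.~Liu. BiMuon: A geometry-aware stochastic bilevel optimization approach. arXiv:2611.10188, 2026.
\bibitem[Shulgin et~al.(2025)]{shulgin}
E.~Shulgin, S.~Alrashed, F.~Orabona, and P.~Richt\'arik. Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933, 2025.
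\bibitem[Wang et~al.(2017)]{wang}
M.~Wang, E.~X. Fang, and H.~Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. \emph{Mathematical Programming}, 2017.
\end{thebibliography}

\appendix

\section{Convergence Proof for Exact-Polar and Finite-NS \textsf{BiMuon}}\label{app:main}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:track}]
Put $W_{-1}^\star=W_0^\star$, and measure the error of each iterate as its distance to the target of the round that produced it.
Let $e$ and $e^+$ be the errors before and after an update in round $k$.
Then $\|W-W_k^\star\|\le e+\nu$.
The bias--variance decomposition, \eqref{eq:hyp} and the convexity of the square give
\[
\E(e^+)^2\le\E\Bigl((1-\gamma)e+\gamma\Bigl(b_k+\frac\nu\gamma\Bigr)\Bigr)^2+\gamma^2s^2\le(1-\gamma)\E e^2+\gamma c_k,
\qquad c_k:=\gamma s^2+\E\Bigl(b_k+\frac\nu\gamma\Bigr)^2 .
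\]
Apply this to the $N$ updates of round $k$.
The numbers $a_k=\E\|W_k-W_k^\star\|^2$ then satisfy $a_k\le(1-\lambda)a_{k-1}+\lambda c_k$, where $\lambda=1-(1-\gamma)^N\in[\gamma,1]$; in particular they are finite.
Summing over $0\le k<T$ yields $\lambda\sum_ka_k\le a_{-1}+\lambda\sum_kc_k$.
Divide by $\lambda T$ and use $\lambda\ge\gamma$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:hyper}]
As functions of $Z=(X,Y)$, let $H=\nabla^2_{YY}g$, $J=\nabla^2_{XY}g$, $A=JH^{-1}$ and $\psi=\nabla_Xf-A\nabla_Yf$.
Then $\|A\|_{\op}\le\kappa$ and $\|\psi\|\le K$.
Since $AH=J$, we have
\begin{equation}\label{eq:id}
\psi=(\nabla_Xf-JV)-A\,(\nabla_Yf-HV)\qquad\text{for every matrix $V$ of the size of $Y$.}
\end{equation}

(a) Fix a point $Z'$ and take $V=H(Z')^{-1}\nabla_Yf(Z')$, so that $\|V\|\le C_f/\mu$.
With $V$ frozen, the two brackets in~\eqref{eq:id} are Lipschitz in $Z$ with constants $L+\tau C_f/\mu$ and $L+\rho C_f/\mu$.
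At $Z'$ they equal $\psi(Z')$ and $0$.
Hence $\|\psi(Z)-\psi(Z')\|\le\ell\|Z-Z'\|$.

By strong convexity, $Y^\star(X)$ is the unique solution of $\nabla_Yg(X,Y)=0$.
By the implicit function theorem, it is $C^1$ with Jacobian $-A(X,Y^\star(X))^\top$, and so it is $\kappa$-Lipschitz.
The chain rule gives $\nabla\Phi(X)=\psi(X,Y^\star(X))$, which is therefore bounded by $K$ and $(1+\kappa)\ell$-Lipschitz.

(b) We have $\|u_i\|\le(1-\eta\mu)^{Q-i}C_f$, so $\|\eta\sum_iu_i\|\le C_f/\mu$ and $\|\hg_k\|\le K$.
The batches are independent, so $\E'\hg_k$ is the first bracket of~\eqref{eq:id} at $Z=(X_k,Y_k^D)$ with $V=\eta\sum_{i=0}^Q(I-\eta H)^i\nabla_Yf$.
For this $V$, the second bracket telescopes to $(I-\eta H)^{Q+1}\nabla_Yf$.
Thus $\E'\hg_k$ is within $\kappa C_f(1-\eta\mu)^{Q+1}$ of $\psi(X_k,Y_k^D)$, which in turn is within $\ell\|Y_k^D-Y^\star(X_k)\|$ of $\nabla\Phi(X_k)$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:main}]
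Let $\delta=T^{-1/2}$, so that $\alpha=\delta/L$, $1-\theta=\delta$, $\beta=\beta_0\delta^{3/2}$ and $(1-\eta\mu)^Q\le\sqrt\delta$.
Let $\varepsilon=0$ in case~(i) and $\varepsilon=\varepsilon_q$ in case~(ii).

\smallskip\noindent\textbf{1) The Direction.}
In both cases,
\begin{equation}\label{eq:dir}
\|O_k\|_{\op}\le1,\qquad\langle M_k,O_k\rangle\ge(1-\varepsilon)\|M_k\|_* .
\end{equation}
The first bound is clear for the polar factor.
For NS, the singular values start in $[0,1]$, and each step maps them by $z\mapsto zp(z^2)$.
They stay in $[0,1]$ because the binomial series has nonnegative terms, whence $0\le p(z^2)\le1/z$ on $(0,1]$.
The second bound follows from $\langle M_k,\polar(M_k)\rangle=\|M_k\|_*$ and $\|O_k-\polar(M_k)\|_{\op}\le\varepsilon$.
By the first bound, $\|X_{k+1}-X_k\|\le\beta\sqrt r$.

\smallskip\noindent\textbf{2) The LL Iterate Tracks $Y^\star(X_k)$.}
In conditional mean, an LL step applies the map $Y\mapsto Y-\alpha\nabla_Yg(X_k,Y)$.
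This map fixes $Y^\star(X_k)$, and its Jacobian $I-\alpha\nabla^2_{YY}g$ has norm at most $1-\alpha\mu$.
The conditional variance of the step is at most $\alpha^2\sigma^2/\Blow$.
By Lemma~\ref{lem:hyper}(a), Lemma~\ref{lem:track} therefore applies with
\[
N=D,\qquad\gamma=\alpha\mu=\delta/\kappa,\qquad s^2=\sigma^2/(\mu^2\Blow),\qquad\nu=\kappa\beta\sqrt r,\qquad b_k=0 .
\]
It gives $\E\|Y_R^D-Y^\star(X_R)\|^2\le\delta S_Y$.

\smallskip\noindent\textbf{3) The Momentum Tracks $\nabla\Phi(X_k)$.}
Since $M_k=(1-\delta)M_{k-1}+\delta\,\hg_k$, Lemma~\ref{lem:hyper} shows that Lemma~\ref{lem:track} applies with
\[
N=1,\qquad\gamma=\delta,\qquad s=K,\qquad\nu=L_\Phi\beta\sqrt r,\qquad b_k=\ell\|Y_k^D-Y^\star(X_k)\|+\kappa C_f\sqrt\delta .
\]
Here $b_k$ is known before the batches for $\hg_k$ are drawn, and it is square-integrable by Step~2.
The initial error is $\|\nabla\Phi(X_0)\|\le K$.
Using $(x+y+z)^2\le3(x^2+y^2+z^2)$ and Step~2, we get
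\[
\E\|M_R-\nabla\Phi(X_R)\|^2\le2\delta K^2+\E\Bigl(\ell\|Y_R^D-Y^\star(X_R)\|+\kappa C_f\sqrt\delta+L_\Phi\beta_0\sqrt{r\delta}\Bigr)^2\le\delta S_M .
\]

\smallskip\noindent\textbf{4) Descent.}
Write $\Delta_k=M_k-\nabla\Phi(X_k)$.
By~\eqref{eq:dir}, followed by the quadratic upper bound for a function with $L_\Phi$-Lipschitz gradient,
\begin{align*}
(1-\varepsilon)\|\nabla\Phi(X_k)\|_*
&\le\langle M_k,O_k\rangle+\|\Delta_k\|_*
\le\langle\nabla\Phi(X_k),O_k\rangle+2\|\Delta_k\|_*\\
&\le\frac{\Phi(X_k)-\Phi(X_{k+1})}\beta+\frac{L_\Phi r\beta}2+2\sqrt r\,\|\Delta_k\| .
\end{align*}
Average over $k$, use $\Phi(X_T)\ge\Phi_{\inf}$, and take expectations.
Step~3 gives $\E\|\Delta_R\|\le\sqrt{\delta S_M}$, so
\[
(1-\varepsilon)\,\E\|\nabla\Phi(X_R)\|_*\le\frac{\Phi(X_0)-\Phi_{\inf}}{\beta T}+\frac{L_\Phi r\beta}2+2\sqrt{r\delta S_M}\le CT^{-1/4}.\qedhere
\]
\end{proof}

\section{Proof for Logarithmic NS Depth}\label{app:ns}

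This appendix is not needed for Theorem~\ref{thm:main}.

\begin{proof}[\normalfont\bfseries Proof of Corollary~\ref{cor:ns}]
Since $d\ge1$, an NS step sends a singular value $z\in(0,1]$ to some $z^+\in[z(3-z^2)/2,\,1]$.
Therefore
\[
\frac{1-z^+}{z^+}\le\frac{1-z}z\cdot\frac{2-z-z^2}{3-z^2}\le\frac23\cdot\frac{1-z}z .
\]
If $q$ steps take $z_0$ to $z_q$, it follows that $z_0(1-z_q)\le(2/3)^q\le T^{-1/4}$.
Also $\|M_k\|\le K$, because $M_k$ is a convex combination of $0$ and $\hg_0,\ldots,\hg_k$.
The NS map preserves singular vectors, so summing over the at most $r$ nonzero singular values gives
\[
\|M_k\|_*-\langle M_k,O_k\rangle=\max\{1,\|M_k\|\}\sum z_0(1-z_q)\le r\max\{1,K\}\,T^{-1/4}.
\]
In the proof of Theorem~\ref{thm:main}, condition~\eqref{eq:eps} served only for the second bound in~\eqref{eq:dir}, which served only for the first inequality of Step~4.
That inequality now holds with $\varepsilon=0$ and with $r\max\{1,K\}T^{-1/4}$ added on the right.
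The rest of the proof is unchanged.
\end{proof}

\end{document}
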